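# Residual Trees and Budgeted Clipping: Optimal Finite-Horizon Rates for Locally Private Learning with Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the gradient norm achievable in $T$ rounds of locally private non-convex federated optimization when each client computes one stochastic gradient per round. Let $\rho=\sqrt d/(\sqrt n\varepsilon)$. Under the assumptions used to analyze Clip21-SGD2M, a new method, ClipTree-SGD, reaches squared gradient norm
$$\widetilde{\mathcal O}\left(\frac{L\Delta}{T}+\frac{(L\Delta\sigma\rho)^{2/3}}{T^{1/3}}+L\Delta\rho^2+H\Delta\rho+\zeta^2\rho^2\right).$$
Here $H\le 2L$ is the Hessian dissimilarity of the clients and $\zeta$ is their gradient dissimilarity at the starting point. The previous guarantee had a floor of order $\rho^{2/3}$ that grows with the noise level $\sigma$. We also handle noise with a finite $p$-th moment, $1<p\le2$. In both noise models we prove matching lower bounds in high dimension, for all fully interactive methods whose clients query a common public point. In particular, bounded variance is polynomially harder than sub-Gaussian noise under local privacy.

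## 1 Introduction

A client in Federated Learning (FL) that does not trust the server must randomize its own messages. It usually clips them and adds Gaussian noise. Clipping biases the average when clients differ, and stochastic gradients make this bias harder to correct.

Islamov et al. (2025) addressed both difficulties with Clip21-SGD2M, which combines error feedback with two momentum terms. Write
$$\rho:=\frac{\sqrt d}{\sqrt n\,\varepsilon},\qquad B:=\max_i\|\nabla f_i(x^0)\|.$$
For $L$-smooth losses, initial gap $\Delta$ and $\sigma$-sub-Gaussian noise, their main theorem and its corollary bound the average squared gradient norm by
$$\widetilde{\mathcal O}\left(\sqrt{L\Delta}\,(\rho+\rho^{2/3})(\sqrt{L\Delta}+B+\sigma)\right)\tag{1}$$
plus terms that decrease in $T$. They leave its tightness for $\rho<1$ open.

The floor (1) remains when the clients are identical, and its dependence on $\sigma$ remains however many samples they draw. We therefore ask:

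> *What accuracy can a locally private method reach in $T$ rounds, and how does it depend on the gradient noise and on the similarity of the clients?*

**Our contributions.**

- We prove a lower bound for every horizon $T$ (Theorem 1). Even for identical clients, privacy and sub-Gaussian noise together force a $T^{-1/3}$ term, and privacy alone forces a floor of $L\Delta\rho^2$.
- We introduce ClipTree-SGD and show that it matches this bound with high probability (Theorem 2). It improves (1) without extra assumptions. Its floor is independent of $\sigma$, and the term linear in $\rho$ is proportional to the Hessian dissimilarity.
- We prove matching bounds for heavy-tailed noise, another problem raised by Islamov et al. (2025). An additional term appears already for bounded variance.

### 1.1 Problem Formulation and Assumptions

We minimize $f(x):=\frac1n\sum_{i=1}^nf_i(x)$ over $\mathbb R^d$, starting from a public point $x^0$.

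**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.

**Assumption 2.** Client $i$ has an unbiased estimator $\nabla f_i(x,\xi)$ of $\nabla f_i(x)$, with $\xi$ independent across clients and rounds. For all $x$ and $i$, the error $\theta_i:=\nabla f_i(x,\xi)-\nabla f_i(x)$ satisfies one of the following:

- **(a)** $\mathbb E\exp(\|\theta_i\|^2/\sigma^2)\le e$, where $\sigma=0$ means exact gradients.
- **(b)** $\mathbb E\|\theta_i\|^p\le\sigma^p$ for a given $p\in(1,2]$. We write $q:=p/(p-1)$.

Let $\zeta\ge0$ and $H\in[0,2L]$ be such that, for all $i$,
$$\|\nabla f_i(x^0)-\nabla f(x^0)\|\le\zeta,\qquad \nabla f_i-\nabla f\ \text{ is $H$-Lipschitz}.\tag{2}$$
This does not restrict heterogeneity, because $\zeta=2B$ and $H=2L$ always work. We write $\operatorname{clip}_\tau$ for the projection onto the ball of radius $\tau$ about the origin.

**Definition 1 (Protocol).** In each of $T$ rounds, the server announces a point computed from earlier messages and public randomness. Every client obtains one stochastic gradient at that point and sends a possibly empty message. The law of this message may depend on the public history and on all gradients the client has obtained. Finally, the server outputs $\hat x$. The *transcript* $\Pi$ is the entire public history.

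**Definition 2 (Local DP).** The *input* of client $i$ is the sequence of maps $(\nabla f_i(\cdot,\xi_i^t))_{t\le T}$. A protocol is locally $(\varepsilon,\delta)$-differentially private (DP) if, whenever two arbitrary collections of inputs differ at one client, the transcript laws satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$.

Clip21-SGD2M is such a protocol, and its privacy argument protects a client's whole input in this sense. Throughout, $0<\varepsilon\le1$. Our results are stated in terms of
$$\Psi(T,\rho):=\frac{L\Delta}{T}+N(T,\rho)+L\Delta\rho^2+H\Delta\rho+\zeta^2\rho^2,\tag{3}$$
where
$$N(T,\rho):=\begin{cases}\left(\dfrac{(L\Delta\rho)^2\sigma^2}{T}\right)^{1/3}&\text{under 2(a)},\\[3mm]\left(\dfrac{(L\Delta\rho)^2\sigma^q}{T}\right)^{\frac{2}{4+q}}+\left(\dfrac{L\Delta\rho\,\sigma^q}{T}\right)^{\frac{2}{2+q}}&\text{under 2(b)}.\end{cases}$$

### 1.2 Related Work

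**Table 1.** Locally private methods that do not assume bounded gradients. Logarithms are omitted. The first row also omits problem constants, and $R_0$ is the initial error of the clients' gradient estimators.

| Method | Noise | Floor of $\lVert\nabla f\rVert^2$ |
|---|---|---|
| $\alpha$-NormEC (Shulgin et al., 2025) | none | $\rho+R_0^2$ |
| Clip21-SGD2M (Islamov et al., 2025) | sub-Gaussian | bound (1) |
| Byz-Clip21-SGD2M without attackers (Islamov et al., 2026) | sub-Gaussian | same form as (1) |
| ClipTree-SGD (this work) | sub-Gaussian or $p$-th moment | $L\Delta\rho^2+H\Delta\rho+\zeta^2\rho^2$ |

**Differential Privacy.** Table 1 lists the closest results. With uniformly bounded gradients and a trusted aggregator, privatizing gradient differences gives exponent $4/3$ for the squared gradient norm (Tran and Cutkosky, 2022; Arora et al., 2023; Murata and Suzuki, 2023). Remark 1 recovers this exponent. Scaling noise to the spread of the users' data is a central idea of user-level privacy (Levy et al., 2021). Zhao et al. (2024) study user-level local privacy, and Lowy (2026) treats heavy tails for convex problems in the central model. Khah et al. (2025) analyze single-node private clipped SGD with heavy tails.

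**Error Feedback and Clipping.** Clipping a gradient's deviation from a running estimate is the idea behind Clip21 (Khirirat et al., 2023). Our dyadic differences come from tree aggregation (Dwork et al., 2010; Chan et al., 2011) and tree-based variance reduction (Asi et al., 2021). Clipping to a remaining budget is due to Feldman and Zrnic (2021). Hessian similarity is standard in non-private FL (Karimireddy et al., 2020). For heavy tails, we use the metric median of Nemirovski and Yudin (1983) and clipping estimates in the style of Sadiev et al. (2023).

**Lower Bounds.** Our hard function builds on the hidden chains and soft projections of Carmon et al. (2020), and on the rarely informative oracles of Arjevani et al. (2023). The product structure of interactive private transcripts is used by Duchi and Rogers (2019) and Joseph et al. (2019). Acharya et al. (2020) combine Assouad's method with orthogonal likelihood ratios. We extend these tools to a sequence of estimation problems that share one privacy budget and end at data-dependent times. Our randomized stopping rule is inspired by the sparse vector technique (Dwork and Roth, 2014).

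## 2 Limits of Locally Private Methods

We begin with the negative result. The letters $c,C$ denote positive absolute constants.

**Theorem 1.** Fix either noise model and write $\Psi=\Psi(T,\rho)$. Suppose that
$$\delta\le cn^{-4},\qquad d\ge C(1+L\Delta/\Psi)\log(2T).$$
For every locally $(\varepsilon,\delta)$-DP protocol with $T$ rounds, there is a problem satisfying Assumptions 1 and 2 and condition (2) on which
$$\|\nabla f(\hat x)\|^2\ge c\min\{L\Delta,\Psi\}$$
with probability at least $1/3$.

For $\rho\le1$, the dimension condition holds whenever $d^2\ge 2Cn\varepsilon^2\log(2T)$. The cap $L\Delta$ is necessary because $\|\nabla f(x^0)\|^2\le2L\Delta$.

*Proof sketch.* To reach squared gradient norm of order $L\Delta/K$, the server must find $K$ hidden keys in order. Each key carries $\Omega(d)$ bits, while the transcript carries only $\mathcal O(n\varepsilon^2)$ bits. This forces $K\rho^2\lesssim1$.

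With noise, a client has about $m=T/K$ samples of a typical key. If one sample has signal-to-noise ratio $\nu$, only a fraction $m\nu$ of the released information concerns the keys. This forces $K\rho^2\lesssim m\nu$. With heavy tails, most clients may see no informative sample of a given key, and at least a $\rho$ fraction must see one. The terms in $H$ and $\zeta$ reduce to mean estimation. Appendix C gives the full proof.

## 3 ClipTree-SGD: New Method and Theoretical Results

The method has three components. A client subtracts the server's previous gradient estimate, which removes most of what the clients have in common. It takes differences of these residuals along a dyadic tree, so each estimate contains only logarithmically many noise vectors. Finally, it clips to one budget for the whole run, which accommodates occasional large messages.

For $k\ge1$, let $k'$ be $k$ with its lowest nonzero binary digit erased. Set $0':=-1$.

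> **Algorithm 1: ClipTree-SGD**
>
> **Input:** $x^0$, integers $K,m$, budget $\tau$, noise level $\sigma_\omega$, inner clipping level $\lambda$.
>
> Set $g^{-1}=\hat w^{-1}=w_i^{-1}=0$. For $k=0,\dots,K-1$:
>
> 1. Client $i$ spends $2m$ rounds sampling gradients at $x^k$ and forms an estimate $v_i^k$.
> 2. It sets $w_i^k=v_i^k-g^{k-1}$ and $\tau_i^k=\big(\tau^2-\sum_{l<k}\|c_i^l\|^2\big)^{1/2}$.
> 3. It sets $c_i^k=\operatorname{clip}_{\tau_i^k}(w_i^k-w_i^{k'})$ and sends $c_i^k+\omega_i^k$, where $\omega_i^k\sim\mathcal N(0,\sigma_\omega^2I)$.
> 4. The server sets $\hat w^k=\hat w^{k'}+\frac1n\sum_i(c_i^k+\omega_i^k)$, then $g^k=g^{k-1}+\hat w^k$ and $x^{k+1}=x^k-g^k/(2L)$.
>
> **Output:** the iterate $\hat x=x^k$ with the smallest $\|g^k\|$.

Under Assumption 2(a), $v_i^k$ is the mean of the $2m$ samples. Under 2(b), the first $m$ samples are pilots. The client finds the smallest ball that is centered at a pilot and contains more than $m/2$ pilots. Calling its center $\bar v$, it averages $\bar v+\operatorname{clip}_\lambda(G-\bar v)$ over the other $m$ samples $G$.

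### 3.1 Analysis in the Stochastic Case with DP-Noise

**Theorem 2.** Let Assumptions 1 and 2 and condition (2) hold, and let $\alpha,\delta\in(0,1)$. Put
$$\Lambda=\log\frac{16nT}{\alpha\delta},\qquad\hat\Psi=\Psi(T/\Lambda,\ \Lambda^2\rho),\qquad K=\lfloor c_*L\Delta/\hat\Psi\rfloor,$$
where $c_*$ is a small absolute constant. If $K=0$, output $x^0$. Otherwise, put $\eta=\sqrt{L\Delta/K}$ and run Algorithm 1 with
$$m=\Big\lfloor\frac T{2K}\Big\rfloor,\qquad\tau=\frac{\eta}{24\rho\Lambda^{3/2}},\qquad\sigma_\omega=\frac{4\tau\sqrt\Lambda}{\varepsilon},$$
and, under 2(b), $\lambda=\eta\max\{1,(24\sigma/\eta)^q\}$.

This protocol uses at most $T$ rounds and is locally $(\varepsilon,\delta)$-DP. With probability at least $1-\alpha$,
$$\|\nabla f(\hat x)\|^2\le C\min\{L\Delta,\hat\Psi\}.$$
If $K\ge1$, the same bound holds for $\frac1K\sum_{k<K}\|\nabla f(x^k)\|^2$.

*Proof sketch.* As long as no message is clipped, $g^k$ is within $\eta$ of $\nabla f(x^k)$. The descent inequality then bounds the sum of squared step lengths. This bounds the total squared norm of each client's tree differences by $\tau^2$, so the next message is not clipped either. Appendix D gives the full proof.

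Theorem 2 has no dimension condition. Each client sends only $K$ messages.

### 3.2 The Privacy–Utility Trade-off

Under Assumption 2(a), take $H=2L$ and $\zeta=2B$. The inequalities $\min\{a,b\}\le\sqrt{ab}$ and $a^{1/3}b^{2/3}\le a+b$ give
$$\min\{L\Delta,\Psi\}\le C\left(\frac{L\Delta}{T}+\sqrt{L\Delta}\,\rho\,(\sqrt{L\Delta}+B+\sigma)\right).$$
Thus even this weakened form of Theorem 2 removes the $\rho^{2/3}$ term from (1). Solving (3) for $T$ in Theorems 1 and 2 gives the round complexity.

**Corollary 1.** Let $\eta^2\le cL\Delta$ and $K=L\Delta/\eta^2$. Define
$$T^\star=\begin{cases}K+K^2\rho^2(\sigma/\eta)^2&\text{under 2(a)},\\ K+(K^2\rho^2+K\rho)(\sigma/\eta)^q&\text{under 2(b)}.\end{cases}$$
If $\eta^2$ exceeds $L\Delta\rho^2+H\Delta\rho+\zeta^2\rho^2$ by a sufficiently large polylogarithmic factor, then $\widetilde{\mathcal O}(T^\star)$ rounds suffice for $\|\nabla f(\hat x)\|\le\eta$ with probability $3/4$. If $\delta\le cn^{-4}$ and $d\ge CK\log(2T^\star)$, then $\Omega(T^\star)$ rounds are necessary. Under 2(b), the constants here may depend on $p$.

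Two examples illustrate the rate. In both, $L=\Delta=1$, $\rho<1$, and logarithms are omitted.

- Suppose the clients are identical and the noise is sub-Gaussian with $\sigma=1$. The optimal error is $1/T$ until $T=\rho^{-1}$, then $\rho^{2/3}T^{-1/3}$ until $T=\rho^{-4}$, and $\rho^2$ afterwards. Bound (1) stops at $\rho^{2/3}$.
- Suppose $\zeta\le1$ and $\sigma=T=1/\rho$. The optimal error is $\rho^{1/3}$ for sub-Gaussian noise. With only bounded variance, it is of constant order.

## 4 Conclusion and Future Work

The rate (3) describes how the horizon, the gradient noise and heterogeneity interact with local privacy. The results are theoretical, and tuning the method requires bounds on the problem parameters.

We do not settle (i) the logarithmic factors, (ii) the lower bound in small dimension or for larger $\delta$, or (iii) methods outside Definition 1, such as those with private local steps. The lower bound also does not apply when only single records need protection.

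## A Notation

Unsubscripted constants $c,C$ may change between lines. Symbols introduced in an appendix are local to it. We write $\operatorname{TV}$ for total variation distance and set $\operatorname{sign}(0)=1$. Note that $1/n\le\rho^2/d$.

The lower bounds compare finitely many inputs, so message laws can be written as densities. By Definition 1, the density of the transcript given inputs $A_1,\dots,A_n$ factors as
$$p_0(\Pi)\prod_{i=1}^nq_i(\Pi,A_i).\tag{4}$$
Here $q_i$ collects the message densities of client $i$. Both (4) and privacy are preserved if we append coins whose laws depend only on the transcript and earlier coins.

## B Useful Lemmas

**Lemma 1 (Concentration).** Let $X_1,\dots,X_M$ be martingale differences in a Euclidean space, and let $\Lambda\ge1$.

1. If $\mathbb E[\exp(\|X_s\|^2/\sigma^2)\mid\text{past}]\le e$, then $\|\sum_sX_s\|\le C\sigma\sqrt{M\Lambda}$ with probability at least $1-e^{-\Lambda}$ (Juditsky and Nemirovski, 2008).
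2. If $\|X_s\|\le b$ and $\sum_s\mathbb E[\|X_s\|^2\mid\text{past}]\le V$, then $\|\sum_sX_s\|\le C(\sqrt{V\Lambda}+b\Lambda)$ with probability at least $1-2e^{-\Lambda}$ (Pinelis, 1994, Theorem 3.4).
3. A standard Gaussian vector in $\mathbb R^d$ has norm at most $\sqrt d+\sqrt{2\Lambda}$ with probability at least $1-e^{-\Lambda}$.

**Lemma 2 (Products of ratios).** Let $r_i\ge0$ and $\bar r_i\in[1/3,3]$ be random variables, and put $r=\prod_{i=1}^nr_i$. Suppose that $\mathbb Er\le1$, $\mathbb Er_i\ge1-\beta$ and $\mathbb E|r_i-\bar r_i|\le\beta$. Let $V=\sum_i\mathbb E(\bar r_i-1)^2+26n^2\beta$. Then, for $z>0$,
$$\mathbb E(1-r)_+\le\sqrt{2V}+6n\beta,\qquad\Pr(r<e^{-1-z})\le V/z+6n\beta.$$

*Proof.* Let $G$ be the event that $|r_i-\bar r_i|\le1/6$ for all $i$. By Markov's inequality, $\Pr(G^c)\le6n\beta$. The function $\phi(s)=s-1-\log s$ is nonnegative, and $\phi(s)\le(s-1)^2$ for $s\ge1/3$. On $G$ we have $r_i\ge1/6$, so
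$$-\log r_i\le(1-\bar r_i)+(\bar r_i-1)^2+6|r_i-\bar r_i|.$$
Also $\mathbb E[1_G(1-\bar r_i)]\le2\beta+2\Pr(G^c)$ and $\mathbb E[1_G(r-1)]\le\Pr(G^c)$. Summing gives $\mathbb E[1_G\phi(r)]\le V$. The claims follow because $(1-r)_+^2\le2\phi(r)$, and $\phi(r)>z$ when $r<e^{-1-z}$. ∎

Suppose two laws $P,P'$ satisfy the DP inequality in both directions. Let $r$ be the density of the absolutely continuous part of $P'$ with respect to $P$, and let $\bar r$ be its truncation to $[e^{-\varepsilon},e^\varepsilon]$. Applying the DP inequality to the singular set, to $\{r>e^\varepsilon\}$ and to $\{r<e^{-\varepsilon}\}$ gives
$$\mathbb E_Pr\ge1-\delta,\qquad\mathbb E_P|r-\bar r|\le2\delta,\qquad|\bar r-1|\le2\varepsilon.\tag{5}$$
The next two lemmas concern a locally $(\varepsilon,\delta)$-DP protocol with $\delta\le cn^{-4}$.

**Lemma 3 (Changing all inputs).** Let $P$ be the transcript law for fixed inputs, and let $P_0$ be the law when all inputs are zero. For every event $E$,
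$$P(E)\le0.1+e^{100(n\varepsilon^2+1)}P_0(E).$$

*Proof.* Under $P$, put $r_i=q_i(\Pi,0)/q_i(\Pi,A_i)$. By (4), this is the density ratio for changing only client $i$, and $\mathbb E_P[r1_E]\le P_0(E)$ for all $E$. By (5), Lemma 2 applies with $\beta=2\delta$ and $V\le4n\varepsilon^2+1$. For $z=20(4n\varepsilon^2+1)$, it gives $P(r<e^{-1-z})\le0.1$. Hence $P(E)\le0.1+e^{1+z}P_0(E)$. ∎

**Lemma 4 (Tilting the inputs).** Let the inputs be determined by independent variables $A_1,\dots,A_n$ with a common finitely supported law $\mu$. Let $P$ be the law of $\Pi$, possibly with appended coins. There are functions $h_i(\Pi,A)$ with $|h_i|\le2\varepsilon$ such that the following holds for every $\ell(\Pi,A)\ge0$ satisfying

1. $\int\ell(\Pi,\cdot)\,d\mu=1$ and $\int(\ell(\Pi,\cdot)-1)^2d\mu\le1/9$ for every $\Pi$;
2. $\mathbb E\ell(\Pi,A_i)=1$ and $\mathbb E(\ell(\Pi,A_i)-1)^2\le1/9$ for every $i$, and $\mathbb E\prod_i\ell(\Pi,A_i)=1$.

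If $P^\ell$ is the law of $\Pi$ after reweighting by $\prod_i\ell(\Pi,A_i)$, then
$$\operatorname{TV}(P,P^\ell)\le\left(2\sum_i\mathbb E\Big(\int(\ell-1)h_i\,d\mu\Big)^2\right)^{1/2}+14n\delta^{1/4}.$$

*Proof.* By (4), the $A_i$ are independent given $\Pi$. Let $w_i(\Pi,\cdot)$ be the conditional density of $A_i$ with respect to $\mu$. By Bayes' rule, $w_i(\cdot,A)$ is also the density, with respect to $P$, of the law of $\Pi$ given $A_i=A$. Averaging the DP inequality shows that (5) applies to this pair of laws. Set $h_i=\bar w_i-1$.

Conditional independence gives $dP^\ell/dP=\prod_ir_i$, where $r_i=\int\ell w_i\,d\mu$ and $\mathbb Er_i=1$. Put $\bar r_i=1+\int(\ell-1)h_i\,d\mu$. Then $|\bar r_i-1|\le2/3$ and
$$r_i-\bar r_i=\int(\ell-1)(w_i-\bar w_i)\,d\mu.$$
Since $|w_i-\bar w_i|\le w_i+1$, Cauchy–Schwarz gives
$$\mathbb E|r_i-\bar r_i|\le\Big(\mathbb E\int(\ell-1)^2(w_i+1)\,d\mu\Big)^{1/2}\sqrt{2\delta}\le\sqrt\delta.$$
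Apply Lemma 2 with $\beta=\sqrt\delta$. ∎

We also use Assouad's inequality in the following form. Let $u$ be uniform on $\{\pm D^{-1/2}\}^D$, and let $\hat u$ have coordinates bounded by $D^{-1/2}$. Write $\mathcal L_u$ for the law of $\hat u$ given $u$, and $u^{\oplus j}$ for $u$ with coordinate $j$ flipped. Pairing $u$ with $u^{\oplus j}$ gives
$$\mathbb E\langle\hat u,u\rangle\le\frac1D\sum_{j=1}^D\mathbb E_u\operatorname{TV}(\mathcal L_u,\mathcal L_{u^{\oplus j}}).\tag{6}$$

## C Proof of Theorem 1 (Lower Bound)

We take $x^0=0$ and put $D=\lfloor d/2\rfloor\ge d/3$. The functions below are constant in any unused coordinates.

### C.1 A chain with keys

Fix $K\le D$ and put $b=\lfloor D/K\rfloor$. Write $x=(y,z_1,\dots,z_K)$, with $y\in\mathbb R^D$ and $z_k\in\mathbb R^b$. The hidden parameter $U$ consists of independent uniform *keys* $u_k\in\{\pm D^{-1/2}\}^D$ and *links* $v_k\in\{\pm b^{-1/2}\}^b$. Define
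$$\operatorname{sq}(w)=\frac{w}{\sqrt{1+\|w\|^2}},\qquad R(w)=\tfrac12(\|w\|-3)_+^2.$$
Let $\Gamma(s)$ equal $0$ for $s\le0.8$, equal $1$ for $s\ge0.9$, and equal $\sin^2(5\pi(s-0.8))$ in between. Then $\Gamma'$ is Lipschitz and $\Gamma'=10\pi\sqrt{\Gamma(1-\Gamma)}$. Put
$$\beta_k=\langle u_k,\operatorname{sq}(y)\rangle,\quad s_k=\langle v_k,\operatorname{sq}(z_k)\rangle,\quad a_k=\Gamma(s_k),\quad\lambda_k=(1-a_k)\prod_{j<k}a_j.$$
For $S=(S_1,\dots,S_K)$ with $S_k\in\mathbb R^D$, define
$$F(x;S)=R(y)+\sum_kR(z_k)-7\sum_ka_k-\sum_k\lambda_k\Big[\langle S_k,\operatorname{sq}(y)\rangle+\Gamma(\beta_k)(1+s_k)\Big],$$
and let $F(x)=F(x;u)$.

The weights $\lambda_k$ select the first unfinished link. The gradient pulls $y$ toward its key, and reveals the link once the key has been found.

**Lemma 5.** There are absolute constants $C_0\ge1$ and $c_0>0$ such that:

1. $F$ is $C_0$-smooth and $F(0)-\inf F\le10K$.
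2. $\|\nabla F(x;S)-\nabla F(x)\|\le C_0\max_k\|S_k-u_k\|$.
3. If $s_K\le0.8$, then $\|\nabla F(x)\|\ge c_0$.

*Proof.* Put $\phi_k=\beta_k+\Gamma(\beta_k)(1+s_k)$. We have $|\phi_k|\le3$ and $\sum_k\lambda_k\le1$. Thus $F\ge-10K$, while $F(0)=0$.

**Smoothness.** Let $W_j=\prod_{i<j}a_i$ and, for $j<l$, let $W_{jl}=\prod_{i<l,\,i\ne j}a_i$. The weights are affine in each $a_j$, and
$$\sum_k\Big|\frac{\partial\lambda_k}{\partial a_j}\Big|\le2W_j,\qquad\sum_k\Big|\frac{\partial^2\lambda_k}{\partial a_j\partial a_l}\Big|\le2W_{jl}.\tag{7}$$
Consider independent trials with success probabilities $a_j$. Summing over the position of the first failure, and of the first two failures, gives
$$\sum_j(1-a_j)W_j\le1,\qquad\sum_{j<l}(1-a_j)(1-a_l)W_{jl}\le1.$$

Differentiate along a line with unit direction $(e_0,e_1,\dots,e_K)$. Almost everywhere, $|\dot a_j|\le C\sqrt{1-a_j}\|e_j\|$ and $|\ddot a_j|\le C\|e_j\|^2$. Cauchy–Schwarz and the last two displays yield
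$$\sum_k|\dot\lambda_k|+\sum_k|\ddot\lambda_k|\le C.$$
Each $\phi_k$ has bounded first and second derivatives along the line, and $R$ is $1$-smooth. Hence $|\ddot F|\le C$ almost everywhere on every line, which proves part 1. Differentiating $\sum_k\lambda_k\langle S_k-u_k,\operatorname{sq}(y)\rangle$ once proves part 2.

**An estimate for one block.** Let $v$ be a unit vector and $s(w)=\langle v,\operatorname{sq}(w)\rangle$. Suppose that $s(w)\le0.9$, $0\le\kappa\le300$, and $g:=\|\nabla R(w)-\kappa\nabla s(w)\|\le1$. We claim that
$$\kappa\le Cg.\tag{8}$$
The Jacobian of $\operatorname{sq}$ has radial eigenvalue $(1+\|w\|^2)^{-3/2}$ and tangential eigenvalue $(1+\|w\|^2)^{-1/2}$. Since $g\le1$, we have $\|w\|\le304$, so both eigenvalues are at least an absolute constant.

If $\|w\|\le3$ or $\langle v,w\rangle\le0$, then $\langle\nabla R,\nabla s\rangle\le0$, and so $g\ge\kappa\|\nabla s\|\ge c\kappa$. Otherwise, the cosine between $v$ and $w$ lies in $(0,0.9\sqrt{10}/3]$. The tangential part of $v$ then has norm at least $0.3$, and again $g\ge c\kappa$.

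**Part 3.** Suppose that $a_K=0$ and that $g=\|\nabla F(x)\|$ is small. We have $\nabla_{z_k}F=\nabla R(z_k)-\kappa_k\nabla s_k$, where
$$\kappa_k=\Gamma'(s_k)\Big(7+\sum_l\frac{\partial\lambda_l}{\partial a_k}\phi_l\Big)+\lambda_k\Gamma(\beta_k).$$
By (7), $\Gamma'(s_k)+\lambda_k\Gamma(\beta_k)\le\kappa_k\le300$. Also $\kappa_k=0$ when $s_k>0.9$. So (8) gives $\sum_k\kappa_k^2\le Cg^2$, and hence $\sum_ka_k(1-a_k)\le Cg^2$.

Let $k$ be the first index with $a_k\le1/2$. Then
$$1-\lambda_k\le a_k+\sum_{j<k}(1-a_j)\le2\sum_ja_j(1-a_j)\le Cg^2.\tag{9}$$
If $\beta_k\ge0.9$, then $\lambda_k\le\kappa_k\le Cg$. Otherwise, use
$$\nabla_yF=\nabla R(y)-\sum_l\kappa_l'\nabla\beta_l,\qquad\kappa_l'=\lambda_l\big(1+\Gamma'(\beta_l)(1+s_l)\big)\in[\lambda_l,33\lambda_l].$$
By (9), the terms with $l\ne k$ have total norm at most $Cg^2$. So (8) gives $\lambda_k\le C(g+g^2)$. Both cases contradict (9) when $g$ is below a small absolute constant. ∎

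**The stochastic gradients.** Fix $\psi,\vartheta\in(0,1]$ and put $\nu=\psi\vartheta^2$. In each round, each client draws a bit $\mathsf b\sim\operatorname{Bernoulli}(\psi)$ and signs $\epsilon_{kj}$ of mean $\vartheta$, all independently. It receives $\nabla F(x;S)$, where
$$S_{kj}=\frac{\mathsf b\,\epsilon_{kj}u_{kj}}{\psi\vartheta}.$$
This estimator is unbiased. By Lemma 5, its error is at most
$$C_0\big(1+\mathsf b/(\psi\vartheta)\big).\tag{10}$$
For $\psi=\vartheta=1$ it is exact.

### C.2 The protocol cannot finish the chain

**Lemma 6.** There are absolute constants $c_1,C_1$ with the following property. Let $\delta\le c_1n^{-4}$ and $b\ge C_1\log(2TK)$. Suppose that one of these conditions holds:

- **(i)** The gradients are exact, and either $K>T$ or $K\rho^2\ge C_1$.
- **(ii)** $\vartheta\le1/2$, and $m=\lceil2T/K\rceil$ satisfies $m\nu\le c_1$ and $m\nu\min\{1,Km\psi\}\le c_1K\rho^2$.

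Then, for some $U$, the output satisfies $s_K<0.8$ with probability at least $1/2$.

*Proof.* Denote the queries by $x^1,\dots,x^T$ and put $x^{T+1}=\hat x$. In case (i), set $m=\infty$. Let $M_k(y)$ count the coordinates where $y$ and $u_k$ have the same sign. Cauchy–Schwarz gives $\beta_k\le\sqrt{M_k/D}$, so $\beta_k\ge0.8$ implies $M_k\ge0.64D$.

**Step 1: stages.** A referee who knows $U$ divides time into stages. The protocol does not see its decisions. Time 1 belongs to stage 1. After $x^t$ is announced, for $t\ge2$, the referee treats the current stage $k\le K$ as follows:

- If the stage already contains $m$ rounds, it ends by timeout.
- Otherwise, the referee tosses a coin, and the stage ends on heads. The probability of heads is $\operatorname{sig}\big(10^{-3}(M_k(y^t)-0.62D)\big)$, where $\operatorname{sig}(s)=1/(1+e^{-s})$.

Time $t$ belongs to stage $k+1$ if stage $k$ has just ended, and to stage $k$ otherwise. Stage $K+1$ never ends. Let $P_U$ be the law of the transcript with these coins appended.

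An *accident* is a time in a stage $k\le K$ at which $\beta_k\ge0.8$, or $s_l\ge0.8$ for some $l\ge k$. A *false alarm* is a head with $M_k\le0.6D$. It suffices to show that, with probability at least $1/2$ on average over $U$, there is no accident and stage $K+1$ is not reached.

**Step 2: an ideal run.** In the ideal run, a query in stage $k\le K$ is answered using the formula for $F(\cdot;S)$ with $\Gamma(\beta_k)$ and all $a_l$, $l\ge k$, replaced by zero. The answer then depends only on $u_{<k}$, $v_{<k}$ and $S_{\le k}$. In stage $K+1$ the true answers are used.

Call the resulting law $Q_U$. The answers are unchanged at any time without an accident. Hence $P_U$ and $Q_U$ agree on transcripts without accidents.

In the ideal run, queries in stages up to $l$ are generated without using $v_l$. Likewise, the first query of stage $k$ is generated without using $u_k$. By Hoeffding's inequality, each corresponding accident has probability at most $e^{-0.32b}$ at a given time.

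Any other accident requires a tail with $M_k\ge0.64D$. At a given time, such a tail and a false alarm each have probability at most $e^{-2\cdot10^{-5}D}$. For large $C_1$, a union bound gives
$$\mathbb E_UQ_U(\text{accident or false alarm})\le10^{-3}.\tag{11}$$
The same bound holds for $P_U$.

**Step 3: case (i).** At most $T$ stages end, which settles the case $K>T$.

Otherwise, reaching stage $K+1$ without a false alarm implies the event $E_U$ that, for each $k$, some query has $M_k>0.6D$. The law $P_0$ does not depend on $U$, and the keys are independent. By Hoeffding's inequality,
$$\mathbb E_UP_0(E_U)\le\big((T+1)e^{-0.02D}\big)^K\le e^{-0.01DK}.$$
We have $DK\ge C_1\max\{\log2,\ n\varepsilon^2/3\}$. For large $C_1$, Lemma 3 gives $\mathbb E_UP_U(E_U)\le0.2$. Together with (11), this proves case (i).

**Step 4: the stages share one privacy budget.** Consider case (ii). Fix $U$, and let $A_i$ list the bits and signs of client $i$ in all rounds. Let $\mathcal T_k$ be the set of rounds $t\le T$ in stage $k$. It is determined by the extended transcript and has at most $m$ elements. Define
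$$\ell_{kj}(\Pi,A_i)=\prod_{t\in\mathcal T_k}\left(\frac{1-\vartheta\epsilon^{i,t}_{kj}}{1+\vartheta\epsilon^{i,t}_{kj}}\right)^{\mathsf b^{i,t}}.$$
Reweighting by $\prod_i\ell_{kj}(\Pi,A_i)$ makes the samples in stage $k$ behave as if $u_{kj}$ were flipped. Call the reweighted real and ideal laws $P_U^{kj}$ and $Q_U^{kj}$.

Each factor has mean $1$ and second moment $1+4\nu/(1-\vartheta^2)\le1+6\nu$. For fixed $\Pi$, the variance of $\ell_{kj}$ under $\mu$ is therefore at most
$$(1+6\nu)^m-1\le12m\nu\le1/9.$$
Membership of $t$ in $\mathcal T_k$ is decided before the samples of round $t$ are used. So, along the run, the partial products for one client and for all clients are martingales. For one client, the squared partial product divided by $(1+6\nu)^{\text{number of factors}}$ is a supermartingale. This verifies both hypotheses of Lemma 4.

For fixed $\Pi$, the functions $\ell_{kj}-1$ are orthogonal in $L^2(\mu)$. Indeed, given the bits, they have mean zero and depend on disjoint sets of signs. Moreover, $\ell_{kj}-1$ vanishes unless some bit in $\mathcal T_k$ equals $1$, an event of $\mu$-probability at most $m\psi$. Bessel's inequality, applied either to all pairs or separately for each $k$, gives
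$$\sum_{k,j}\Big(\int(\ell_{kj}-1)h_i\,d\mu\Big)^2\le48\varepsilon^2m\nu\min\{1,Km\psi\}.$$
By Lemma 4 and Jensen's inequality, for small $c_1$,
$$\frac1{KD}\sum_{k,j}\operatorname{TV}(P_U,P_U^{kj})\le\sqrt{288c_1}+14c_1^{1/4}\le10^{-3}.\tag{12}$$

**Step 5: few stages end on heads.** The reweighted real and ideal laws also agree on transcripts without accidents. Restricting an arbitrary event to those transcripts shows that
$$\operatorname{TV}(Q_U,Q_U^{kj})\le\operatorname{TV}(P_U,P_U^{kj})+Q_U(\text{accident}).\tag{13}$$

Let $U'$ be $U$ with $u_{kj}$ flipped. Until stage $k$ ends, the runs defining $Q_U^{kj}$ and $Q_{U'}$ generate answers and messages by the same rules. Only the coins of stage $k$ differ, and their logits differ by $10^{-3}$.

The relative entropy between two such coins is a Bregman divergence of $\log(1+e^s)$. Since $\operatorname{sig}'\le\operatorname{sig}$, it is at most $10^{-6}$ times the probability of heads. The expected sum of these probabilities is at most $1$, because the first head ends the stage. By the chain rule and Pinsker's inequality, the two runs stopped at the end of stage $k$ are within $10^{-3}$ in total variation.

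Set $\hat u_k=\operatorname{sign}(y^t)/\sqrt D$ if stage $k$ ends on heads at time $t$, and $\hat u_k=0$ otherwise. By (6), (11), (12) and (13),
$$\frac1K\sum_k\mathbb E\langle\hat u_k,u_k\rangle\le3\cdot10^{-3}$$
in the ideal run. A head that is not a false alarm gives $\langle\hat u_k,u_k\rangle\ge0.2$. Hence the expected fraction of the $K$ stages that end on heads is at most $5(3+1.2)10^{-3}=0.021$.

At most $T/m\le K/2$ stages end by timeout. Reaching stage $K+1$ therefore requires $K/2$ heads, which has probability at most $0.042$. Together with (11), this proves case (ii). ∎

### C.3 The heterogeneity terms

**Lemma 7.** Let $\rho\le1$, $d\ge C$ and $\delta\le cn^{-4}$. There is an admissible problem with exact gradients on which, with probability at least $1/3$,
$$\|\nabla f(\hat x)\|^2\ge c\max\big\{H\Delta\rho,\ \min\{\zeta^2\rho^2,L\Delta\}\big\}.$$

*Proof.* Let $u$ be uniform on $\{\pm D^{-1/2}\}^D$ and put $\vartheta=10^{-4}\rho$. Client $i$ holds a unit vector $S_i$, obtained by multiplying the coordinates of $u$ by independent signs of mean $\vartheta$. Its loss will depend only on $S_i$.

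The likelihood ratios for flipping single coordinates of $u$ are independent and have variance at most $6\vartheta^2$. Let $\hat u=\operatorname{sign}(\hat y)/\sqrt D$. Lemma 4, Bessel's inequality and (6) give
$$\mathbb E\langle\hat u,u\rangle\le12\vartheta/\rho+14n\delta^{1/4}\le0.01.$$
If a positive multiple of $\hat y$ is within $1/9$ of $u$, then at most $D/81$ signs are wrong, so $\langle\hat u,u\rangle\ge0.97$. This has probability at most $1.01/1.97<0.52$.

The mean $\bar S$ of the $S_i$ satisfies $\mathbb E\|\bar S-\vartheta u\|^2\le1/n\le\rho^2/d$. For large $d$, we have $\|\bar S-\vartheta u\|\le\vartheta/20$ with probability at least $0.99$. On this event, we show that each problem below is admissible, and that a small gradient puts a positive multiple of $y$ within $1/9$ of $u$. Averaging then proves the lemma. A term with $\zeta=0$ or $H=0$ needs no proof.

**The term in $\zeta$.** Put $\zeta_0=\min\{\zeta/2,\sqrt{L\Delta}/\vartheta\}$ and
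$$f_i(y)=\tfrac L2\|y\|^2-\zeta_0\langle S_i,y\rangle.$$
Condition (2) holds, and the gap is $\zeta_0^2\|\bar S\|^2/(2L)\le\Delta$. If $\|\nabla f(y)\|\le\zeta_0\vartheta/20$, then $\|Ly/(\zeta_0\vartheta)-u\|\le1/10$.

**The term in $H$.** Put $h=H/4$ and $r=\sqrt{\Delta/(h\vartheta)}$. With one more coordinate $z$, let
$$f_i(y,z)=\tfrac h2\|y\|^2-hz\langle S_i,y\rangle+\tfrac{h\vartheta}2(z-r)^2.$$
The Hessians of $f_i$ and $f_i-f$ have norm at most $2h\le\min\{L,H\}$. All gradients agree at the origin. Since $\|\bar S\|^2\le\vartheta/2$, minimizing over $y$ gives
$$f\ge\tfrac{h\vartheta}2\big((z-r)^2-z^2/2\big)\ge-\tfrac{h\vartheta}2r^2.$$
So the gap is at most $h\vartheta r^2=\Delta$.

Suppose that $\|\nabla f\|\le h\vartheta r/20=\sqrt{h\vartheta\Delta}/20$. Then both $\|y-z\bar S\|$ and $|\vartheta(z-r)-\langle\bar S,y\rangle|$ are at most $\vartheta r/20$. Hence $(\vartheta-\|\bar S\|^2)z\ge0.9\vartheta r$, so $z\ge0.9r$. It follows that $\|y/(z\vartheta)-u\|\le1/18+1/20<1/9$. ∎

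### C.4 Choice of parameters

Let $\Psi_0\ge\Psi/6$ be the largest of the at most six terms of $\Psi$. If $\rho\le1$ and $\Psi_0$ is a heterogeneity term, apply Lemma 7.

Otherwise, take a large absolute constant $C_2$ and set
$$K=\lceil C_2(1+L\Delta/\Psi)\rceil,\qquad\eta^2=\frac{L\Delta}{10C_0K},\qquad f_i(x)=\frac{C_0\eta^2}{L}F\Big(\frac{Lx}{C_0\eta}\Big).$$
Scale the stochastic gradients in the same way. The clients are identical, and Assumption 1 holds by Lemma 5. Since $K\le3C_2T$, the dimension hypothesis gives $b\ge C_1\log(2TK)$ when its constant is large enough.

Whenever Lemma 6 applies, Lemma 5 gives, with probability at least $1/2$,
$$\|\nabla f(\hat x)\|^2\ge c_0^2\eta^2\ge c\min\{L\Delta,\Psi\}.$$
It remains to check its hypotheses. Put $\chi=L\Delta/(K\Psi_0)\le6/C_2$, and take $C_2$ large enough that $C_0\chi\le1$.

If $K>T$ or $K\rho^2\ge C_1$, use exact gradients and case (i). This covers $\rho>1$, $\Psi_0=L\Delta/T$ and $\Psi_0=L\Delta\rho^2$. In the remaining cases, $\Psi_0$ is a noise term, $\rho\le1$, $K\rho^2<C_1$ and $m\le3T/K$.

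**Sub-Gaussian noise.** Take $\psi=1$ and $\vartheta=2C_0\eta/\sigma$. Substituting $\Psi_0^3=(L\Delta\rho\sigma)^2/T$ gives
$$m\nu\le2C_0\chi^3K\rho^2.$$
For large $C_2$, this implies all conditions of case (ii), including $\vartheta\le1/2$. By (10), the noise has norm at most $2C_0\eta/\vartheta=\sigma$, so Assumption 2(a) holds.

**Heavy-tailed noise.** Take $\vartheta=1/2$ and $\psi=(3C_0\eta/\sigma)^q$, so $\nu=\psi/4$. According to whether $\Psi_0$ is the first or second term of $N$, substitution gives
$$m\psi\le3C_0^{q/2}\chi^{2+q/2}K\rho^2\le3\chi K\rho^2\qquad\text{or}\qquad m\psi\le3C_0^{q/2}\chi^{1+q/2}\rho\le3\chi\rho.$$
In the second case, $m\nu\cdot Km\psi\le9\chi^2K\rho^2$. For large $C_2$, either bound gives $\psi\le1$ and case (ii). By (10), the $L^p$ norm of the noise is at most $C_0\eta(1+2\psi^{-1/q})\le\sigma$, so Assumption 2(b) holds. ∎

## D Proof of Theorem 2 (Privacy and Convergence of ClipTree-SGD)

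If $K=0$, nothing is communicated, and $\|\nabla f(x^0)\|^2\le2L\Delta\le2\hat\Psi/c_*$. Assume from now on that $K\ge1$.

### D.1 Privacy

Fix two collections of inputs that differ at client $i$. The public history determines the two corresponding vectors $c_i^k$ and $\tilde c_i^k$. Let $d^k$ be their difference. The budget rule gives $\sum_k\|d^k\|^2\le4\tau^2$ on every transcript.

Under the first collection of inputs, the log-likelihood ratio of the transcript is
$$Z=\sum_k\frac{\langle\omega_i^k,d^k\rangle}{\sigma_\omega^2}+\sum_k\frac{\|d^k\|^2}{2\sigma_\omega^2}.$$
Put $s=2\tau/\sigma_\omega=\varepsilon/(2\sqrt\Lambda)$. The first sum has conditionally Gaussian increments of total conditional variance at most $s^2$. Its moment generating function at $t$ is therefore at most $e^{t^2s^2/2}$. With probability at least $1-\delta$,
$$Z\le s\sqrt{2\log(1/\delta)}+s^2/2\le\varepsilon.$$
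This implies $(\varepsilon,\delta)$-DP.

### D.2 A deterministic estimate

Put $J=1+\log_2K$. Each chain $k,k',k'',\dots,0$ has at most $J$ elements, and each index equals $l'$ for at most $J$ indices $l<K$. Let $\Omega^k$ be the sum of $\frac1n\sum_i\omega_i^l$ over the chain of $k$, and put $e_i^k=v_i^k-\nabla f_i(x^k)$.

**Lemma 8.** Suppose that a run satisfies
$$\Big\|\frac1n\sum_ie_i^k+\Omega^k\Big\|\le\eta\quad\text{for all }k,\qquad\sum_k\|e_i^k\|^2\le\mathcal E^2\quad\text{for all }i,\tag{14}$$
and that
$$\tau\ge\zeta+3H\Delta/\eta+2\sqrt J\,\big(4\sqrt{L\Delta}+\mathcal E\big).\tag{15}$$
Then no message is clipped, $\frac1K\sum_{k<K}\|\nabla f(x^k)\|^2\le5\eta^2$, and $\|\nabla f(\hat x)\|\le5\eta$.

*Proof.* Suppose that no message is clipped before step $k$. For $l<k$, telescoping along the chain of $l$ gives $g^l=\frac1n\sum_iv_i^l+\Omega^l$. Hence $\|g^l-\nabla f(x^l)\|\le\eta$. Smoothness with stepsize $1/(2L)$ gives
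$$f(x^{l+1})\le f(x^l)-\frac{\|\nabla f(x^l)\|^2}{4L}-\frac L2\|x^{l+1}-x^l\|^2+\frac{\eta^2}{4L}.$$
Summing and using $K\eta^2=L\Delta$, we obtain
$$\sum_{l<k}\|\nabla f(x^l)\|^2\le5L\Delta,\qquad\sum_{l<k}\|x^{l+1}-x^l\|^2\le\frac{5\Delta}{2L}.\tag{16}$$

For a sequence $z=(z^0,\dots,z^k)$, write $|z|^2=\sum_l\|z^l\|^2$ and $(\mathcal Dz)^l=z^l-z^{l'}$, with $z^{-1}=0$. Then $|\mathcal Dz|\le2\sqrt J|z|$. Decompose $w_i^l=h_i^l+r^l+e_i^l$, where
$$h_i^l=\nabla f_i(x^l)-\nabla f(x^l),\qquad r^l=\nabla f(x^l)-g^{l-1}.$$
We have $\|r^0\|\le\sqrt{2L\Delta}$, and $\|r^l\|\le L\|x^l-x^{l-1}\|+\eta$ for $1\le l\le k$. By (16),
$$|r|\le\big(\sqrt2+\sqrt{5/2}+1\big)\sqrt{L\Delta}\le4\sqrt{L\Delta}.$$

For $l\ge1$, the interval $[l',l)$ has length a power of two, and intervals of equal length are disjoint. By (2), Cauchy–Schwarz and (16),
$$\sum_{l=1}^k\|h_i^l-h_i^{l'}\|^2\le H^2\sum_{j:\,2^j<K}2^j\cdot\frac{5\Delta}{2L}\le\frac{5H^2\Delta^2}{\eta^2}.\tag{17}$$
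Since $\|h_i^0\|\le\zeta$, condition (15) now gives $|\mathcal Dw_i|\le\tau$. So the message at step $k$ is not clipped, which completes the induction.

Thus (16) holds for $k=K$. Finally,
$$\|\nabla f(\hat x)\|\le\min_{k<K}\|\nabla f(x^k)\|+2\eta\le5\eta.\qquad∎$$

### D.3 The stochastic estimates

Put $\hat T=T/\Lambda$ and $\hat\rho=\Lambda^2\rho$. Since $\eta^2\ge\hat\Psi/c_*$,
$$K\le c_*\hat T,\qquad K\hat\rho^2\le c_*,\qquad m\ge\frac T{4K}\ge8\Lambda.$$
We also have $J\le2\Lambda$ and $\Lambda\ge2$. The concentration events used below fail with total probability at most $6nTe^{-\Lambda}\le\alpha$.

By Lemma 1(3), for all $k$,
$$\|\Omega^k\|\le\sigma_\omega\sqrt{J/n}\,(\sqrt d+\sqrt{2\Lambda})\le12\tau\rho\Lambda^{3/2}=\eta/2.$$
Condition (15) follows from
$$\hat\rho\,\big(\zeta+H\Delta/\eta+\sqrt{L\Delta}+\mathcal E\big)\le\eta/288.$$
By the definition of $\hat\Psi$, each of the first three summands on the left is at most $\sqrt{c_*}\,\eta$. For small $c_*$, it therefore suffices to obtain the second part of (14) with
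$$\hat\rho\,\mathcal E\le C\sqrt{c_*}\,\eta,\qquad\text{and to show}\qquad\Big\|\frac1n\sum_ie_i^k\Big\|\le\eta/2\quad\text{for all }k.\tag{18}$$

**Sub-Gaussian noise.** Lemma 1(1) gives
$$\|e_i^k\|\le C\sigma\sqrt{\Lambda/m},\qquad\Big\|\frac1n\sum_ie_i^k\Big\|\le C\sigma\sqrt{\Lambda/(nm)}.$$
We may take $\mathcal E=C\sigma K/\sqrt{\hat T}$. Then
$$\hat\rho\,\mathcal E=C\,N(\hat T,\hat\rho)^{3/2}/\eta^2\le Cc_*^{3/2}\eta.$$
The average satisfies the same bound because $n^{-1/2}\le\hat\rho$. This proves (18).

**Heavy-tailed noise.** Put $\kappa=\lambda/\eta$. The choice of $\lambda$ gives $\lambda\ge24\sigma$ and $\sigma^p\le\eta\lambda^{p-1}/24$. Moreover,
$$K^2\hat\rho^2\kappa\le c_*\hat T,\qquad K\hat\rho\,\kappa\le c_*\hat T.\tag{19}$$
For $\kappa=1$, these follow from the bounds on $K$. Otherwise, the two terms of $N$ bound the left sides by $24^qc_*^{2+q/2}\hat T$ and $24^qc_*^{1+q/2}\hat T$. This suffices when $24\sqrt{c_*}\le1$.

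A pilot is farther than $4\sigma$ from $\nabla f_i(x^k)$ with probability at most $1/4$. By Hoeffding's inequality, more than half the pilots are within $4\sigma$, except with probability $e^{-m/8}\le e^{-\Lambda}$. The selected ball then has radius at most $8\sigma$ and contains one of these pilots. Hence
$$\|\bar v-\nabla f_i(x^k)\|\le12\sigma\le\lambda/2.$$

Condition on such a center. For a fresh sample $G=\nabla f_i(x^k)+\theta$, let $Y=\bar v+\operatorname{clip}_\lambda(G-\bar v)$. This is the projection of $G$ onto a ball that contains the ball of radius $\lambda/2$ about $\nabla f_i(x^k)$. Therefore
$$\|Y-G\|\le\|\theta\|\,1\{\|\theta\|>\lambda/2\},\qquad\|Y-\nabla f_i(x^k)\|\le\min\{\|\theta\|,2\lambda\}.$$
So the bias of $Y$ is at most $\sigma^p(2/\lambda)^{p-1}\le\eta/12$. Its variance is at most $(2\lambda)^{2-p}\sigma^p\le\lambda\eta$, and its centered version has norm at most $4\lambda$.

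Multiply each centered variable by the indicator that its pilots succeeded. This gives martingale differences that always satisfy these bounds. For each client, regard $(e_i^k)_{k<K}$ as one vector in $\mathbb R^{dK}$. Lemma 1(2), applied to its $Km$ differences, lets us take
$$\mathcal E=\frac{\sqrt K\eta}{12}+C\eta\left(\sqrt{\frac{K\kappa\Lambda}m}+\frac{\kappa\Lambda}m\right).$$
Applying Lemma 1(2) to the $nm$ differences of one step gives
$$\Big\|\frac1n\sum_ie_i^k\Big\|\le\frac\eta{12}+C\eta\left(\sqrt{\frac{\kappa\Lambda}{nm}}+\frac{\kappa\Lambda}{nm}\right).$$
Now use $\Lambda/m\le4K/\hat T$, $1/n\le\hat\rho^2$, $K\hat\rho^2\le c_*$ and (19). These give (18) for small $c_*$.

In both noise models, Lemma 8 applies. Since $K\ge1$, we have $\eta^2\le\min\{L\Delta,\ 2\hat\Psi/c_*\}$, which completes the proof. ∎

**Remark 1 (Bounded dissimilarity).** Suppose also that $\|\nabla f_i(x)-\nabla f(x)\|\le\bar\zeta$ for all $x$ and $i$. Then $\|h_i^l-h_i^{l'}\|^2\le2\bar\zeta H\|x^l-x^{l'}\|$. There are at most $J$ interval lengths, so (16) bounds the left side of (17) by $4J\bar\zeta H\Delta/\eta$. The same proof then gives Theorem 2 with $H\Delta\rho$ replaced by $(H\Delta\bar\zeta\rho^2)^{2/3}$ in (3).
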